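# Mutation-limited evolution can break the drift barrier exactly when its game has no potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev asked whether a theory of long-term evolution may ignore weak frequency-dependent selection. He showed that ecological interactions let a large, strongly selected population adapt to Parity, which is impossible in Valiant's model. But those interactions also reveal new information about the environment. This leaves open what frequency dependence contributes by itself.

In this article, organisms play a fixed matrix game that carries no information about the environment. For mutation-limited Moran populations with isotropic point-mutations, I classify all finite games. If the game has a potential, then a population of size $M$ under selection of strength $\beta$ beats random guessing by a factor of at most $e^{\beta(M-1)}$. This holds from a random start, for every genotype–phenotype map. If the game has no potential, then for any fixed $M\ge2$, any fixed $\beta>0$, and an arbitrarily small fixed weight on the game, the population can adapt to exactly the families learnable from correlational statistical queries. This is the full power of Valiant's model. The positive result uses an engineered genotype–phenotype map with randomized phenotypes, and it holds from every initial genotype.

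So two organisms whose mutations are all nearly neutral can acquire and keep adaptations of unbounded complexity. If they may also shed ordinary challenges, they can adapt to any class that is learnable with membership queries under a fixed samplable distribution, including Parity.

---

Small populations are poor at holding on to adaptations. When fitness differences are much smaller than the inverse of the population size, mutations behave almost as if they were neutral [1]. The resulting limit on adaptation is known as the drift barrier [2, 3].

The computational theory of evolution usually avoids this barrier by letting resources grow with the problem. Valiant's model [4] allows polynomially many mutants per generation, accurate fitness comparisons, and an arbitrary efficient mutation algorithm. Feldman [5] proved that this model adapts to exactly the families that are learnable from correlational statistical queries (CSQ).

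Kaznatcheev [6] added ecology by letting organisms shed challenges for one another. He proved that a population of size $M=\Theta(n^3)$, with selection strength $\beta>M$, can then adapt to Parity on $n$ bits. His motivating question was whether theory can justify ignoring weak frequency dependence.

His example combines two resources, because shed challenges both make fitness frequency-dependent and expose the correct responses at unusual inputs. Under strong selection, the second resource is enough. Suppose that every organism sheds a uniformly random unit vector, whatever its genotype. Then the biotic payoff of the parity $x$ against the target parity $x^*$ is $1-\mathrm{dist}(x,x^*)/n$. This is a smooth landscape with no frequency dependence.

I isolate the first resource. Each genotype plays a strategy in a fixed game $A$, which is the same in every environment and supplies a fraction $b$ of the payoff. Call $A$ a *potential game* [7] if there are numbers $V_i$ with $A_{ji}-A_{ij}=V_j-V_i$ for all strategies $i,j$. The dynamics are *blind*: point-mutations arrive one at a time at uniformly random loci, and each is fixed or lost by a Moran process driven by expected payoffs. A *representation* assigns a strategy and a possibly randomized phenotype to each genotype. It may be designed for the family of environments, but not for the particular environment. Sections 1 and 2 give the definitions.

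**Theorem 1.** *Fix a finite game $A$ with rational payoffs in $[0,1]$, a population size $M\ge 2$, and rationals $\beta>0$ and $0<b<1$. Under blind mutation-limited dynamics, the following dichotomy holds.*

*(a) Suppose that $A$ is a potential game. For every representation, a population started at a uniformly random genotype is never more than $e^{\beta(M-1)}$ times as likely to be adapted as a uniformly random genotype is. No family that contains two incompatible environments is adaptable-to.*

*(b) Suppose that $A$ is not a potential game. Then a family is adaptable-to if and only if it is CSQ-learnable.*

Every game with two strategies has a potential. Among games with three or more strategies, the potential games form a proper linear subspace, so case (b) is the generic one.

Both halves have quantitative forms in which the parameters may vary with $n$. Suppose that $\beta$ and $M$ are polynomial and frequency dependence is weak, in the sense that $\beta bM=O(\log n)$. Then a potential game changes worst-case adaptation times by at most a polynomial factor (Proposition 4). A game without a potential still gives all CSQ-learnable families, even if $\beta$, $b$, and its departure from having a potential are only inverse-polynomial (Proposition 8).

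Restoring informative challenges gives Kaznatcheev's conclusion without a large population or strong selection, although with a much more elaborate representation.

**Theorem 2.** *Fix $A,M,\beta,b$ as in Theorem 1(b), and let the representation also specify ordinary challenges that each genotype sheds. Let $D$ be a fixed, efficiently samplable distribution. Then every class that is PAC-learnable under $D$ with membership queries is adaptable-to over $D$ by blind mutation-limited dynamics.*

The negative results build on established ideas. Mutation-limited evolution on a fitness landscape has a Gibbs equilibrium [8, 9], and potential games lead to reversible dynamics [10]. Hledík, Barton, and Tkačik [11] bound how quickly selection can accumulate information. Selection on relative performance is a classical proposal for escaping the limits set by genetic load [12].

The main contribution is Theorem 1(b). Its closest predecessors are Feldman's simulations of learning by evolution, which also cover weak selection rules [5, 13]. I borrow his device of placing queries in a small part of a randomized phenotype. Those simulations use a designed mutation algorithm to preserve the answers found so far. Here every locus is constantly eroded by drift, and memory must be maintained by a game that we do not get to choose. The mechanism is related in spirit to kinetic proofreading [14] and to cellular sensing out of equilibrium [15]. The analysis uses perturbed test functions [16] and the random rounding of statistical queries [17].

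## 1 Algorithmic Darwinism with an uninformative ecology

I follow the terminology of [6], but write responses as $\pm1$.

**Environments ($(D,f)$):** An environment is a distribution $D$ on challenges $z\in\{0,1\}^n$ together with an ideal function $f:\{0,1\}^n\to\{-1,1\}$. A family specifies a set of environments for each $n$, and its ideal functions have descriptions of polynomial length. For $\varphi:\{0,1\}^n\to[-1,1]$, write
$$\langle\varphi\rangle=\mathbb E_{z\sim D}[f(z)\varphi(z)].$$

**Phenotypes ($g_x$) and abiotic fitness ($w_x$):** A genotype is a string $x\in\{0,1\}^m$. As in [18], an organism may toss coins when it responds, and $g_x(z)\in[-1,1]$ denotes its mean response. Its abiotic fitness is its probability of responding correctly:
$$w_x=\tfrac12(1+\langle g_x\rangle).$$
Its *error* is $1-w_x$, and it is *adapted* if the error is at most $\epsilon$. Two environments with the same $n$ are *incompatible* if, for some $\epsilon>0$, no phenotype is adapted to both.

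**Game landscapes ($P$):** Let $G_{xy}$ be the probability that $x$ responds correctly to a challenge shed by $y$. The total payoff of $x$ against $y$ is
$$P_{xy}=(1-b)w_x+bG_{xy}\in[0,1].$$
The ecology is *uninformative* if $G_{xy}=A_{\sigma(x)\sigma(y)}$ for a fixed matrix $A$ and a strategy map $\sigma$.

This is a special case of shedding. Add one marker challenge for each strategy, outside $\{0,1\}^n$, whose correct response is $+1$ in every environment. Let $y$ shed marker $\sigma(y)$, and let $x$ answer marker $j$ correctly with probability $A_{\sigma(x)j}$.

**Curl ($c$):** For three strategies labelled by $\mathbb Z_3$, define
$$c=\sum_{j\in\mathbb Z_3}(A_{j+1,j}-A_{j,j+1}).$$
If $A$ has a potential, every such sum vanishes. Conversely, if they all vanish, then $V_j=A_{j0}-A_{0j}$ is a potential.

Rock–paper–scissors has nonzero curl, but cyclic dominance is not required. The game with rows $(0,0,0)$, $(\frac12,\frac12,\frac12)$, and $(\frac9{10},1,1)$ ranks its strategies by strict dominance and has $c=\frac1{10}$.

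**CSQ-learnable families:** A CSQ learner submits efficiently computable functions $\varphi$ and receives $\langle\varphi\rangle$ to within an inverse-polynomial tolerance $\tau$. A family is CSQ-learnable if some randomized learner outputs a possibly randomized hypothesis of error at most $\epsilon$, in time polynomial in $n$ and $1/\epsilon$. It must succeed with probability at least $2/3$ for all valid answers. The success probability can be amplified by repeating the learner and querying its outputs.

## 2 Algorithm: blind mutation-limited dynamics

**Fixation probability ($\Phi$):** I use the Moran process of [6]. An individual's payoff is its average against the other $M-1$ individuals, and it reproduces in proportion to $e^{\beta\cdot\text{payoff}}$. When there are $l$ mutants of type $y$ among residents of type $x$, the payoff advantage of a mutant is
$$\gamma(l)=\frac{(M-l)P_{yx}+(l-1)P_{yy}-(M-l-1)P_{xx}-lP_{xy}}{M-1}\in[-1,1].$$
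By the standard formula for birth–death chains [19], a single mutant fixes with probability
$$\Phi(x,y)=\Big(\sum_{k=0}^{M-1}\exp\Big(-\beta\sum_{l=1}^{k}\gamma(l)\Big)\Big)^{-1}.\tag{1}$$
In particular, changing every $\gamma(l)$ by at most $d$ changes $\Phi$ by a factor of at most $e^{\beta(M-1)d}$.

Exchanging $x$ and $y$ replaces $\gamma(l)$ by $-\gamma(M-l)$. So for every pair of genotypes, adjacent or not,
$$\ln\frac{\Phi(x,y)}{\Phi(y,x)}=\beta\sum_{l=1}^{M-1}\gamma(l)=\frac\beta2\Big(M(P_{yx}-P_{xy})+(M-2)(P_{yy}-P_{xx})\Big).\tag{2}$$

In an uninformative ecology, $\Phi(x,y)$ depends only on $j=\sigma(x)$, $j'=\sigma(y)$, and $s=\beta(1-b)(w_y-w_x)$. Write it as $\Phi_{jj'}(s)$. The $k$th summand in (1) is then $e^{-ks}$ times a number between $e^{-\beta bM}$ and $e^{\beta bM}$. Differentiating gives $0<\Phi_{jj'}'(s)\le M$ for all $s$. With $\Theta=e^{1+\beta bM}$, we also have
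$$\Phi_{jj'}(s)\ge\frac1{M\Theta}\quad\text{and}\quad\Phi'_{jj'}(s)\ge\frac1{M^2\Theta^3}\qquad\text{for }|s|\le 1/M.\tag{3}$$

**The resident genotype ($X_t$):** Each locus produces a mutant at rate one, and each invasion ends before the next begins. Thus $X_t$ is the continuous-time Markov chain that jumps from $x$ to each Hamming neighbour $y$ at rate $\Phi(x,y)$. By time $T$, the expected number of mutants is $mT$.

***Adaptable-to* families:** A family is adaptable-to if a randomized algorithm, given $n,\epsilon,\delta$, can write down a representation and a time $T$ with the following two properties.

1. The representation is given by circuits, which may toss coins of rational bias when computing a response. The construction time, $m$, and $T$ are polynomial in $n$, $1/\epsilon$, and $\ln(1/\delta)$.
2. With probability at least $2/3$ over the construction, we have $\Pr(w_{X_T}\ge1-\epsilon)\ge1-\delta$ simultaneously for all environments of size $n$ in the family and all initial genotypes.

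Because the initial genotype is arbitrary, the Markov property gives the same guarantee at each time after $T$. So an adaptation must be maintained as well as found.

## 3 Potential games obey the drift barrier

The first bound applies to any game landscape with a potential, including one whose shed challenges are informative.

**Proposition 3.** *Suppose that $P_{yx}-P_{xy}=V_y-V_x$ for all genotypes $x,y$, and let $C=e^{\beta(M-1)}$. If $X_0$ is uniform, then for every set $S$ of genotypes,*
$$\Pr(X_t\in S)\le C\frac{|S|}{2^m}\qquad\text{and}\qquad\Pr(X_t\in S\text{ for some }t\le T)\le(1+mT)\,C\frac{|S|}{2^m}.$$

*Proof.* Define a probability distribution by
$$\pi(x)\propto\exp\big(\tfrac\beta2(MV_x+(M-2)P_{xx})\big).$$
By (2), $\pi(y)/\pi(x)=\Phi(x,y)/\Phi(y,x)\le C$ for all pairs. So $\pi$ is a reversible stationary distribution.

The initial law is pointwise at most $2^{-m}\pi/\min\pi$, and the dynamics preserve this inequality. Hence $\Pr(X_t=x)\le C2^{-m}$, which proves the first bound. Each genotype in $S$ has $m$ neighbours and all rates are at most one. So the expected number of jumps into $S$ by time $T$ is at most $mTC|S|2^{-m}$, which proves the second. □

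*Proof of Theorem 1(a).* If $V$ is a potential for $A$, then $(1-b)w_x+bV_{\sigma(x)}$ is a potential for $P$. So Proposition 3 gives the first claim.

Now suppose that one representation adapts to two incompatible environments, with stationary distributions $\pi$ and $\pi'$. Let $S$ be the set of genotypes adapted to the first. Starting each chain at stationarity gives $\pi(S)\ge1-\delta$ and $\pi'(S)\le\delta$. Both distributions are within a factor $C$ of uniform, so $1-\delta\le C^2\delta$. This fails for small $\delta$. □

**An easy family that becomes exponentially hard:** Let Table be the family of parity functions with $D$ uniform on the $n$ unit vectors. It is learnable with $n$ correlational queries. By Hoeffding's inequality, any one phenotype has fitness at least $3/4$ in at most an $e^{-n/8}$ fraction of these environments.

Averaging Proposition 3 shows that every representation with potential landscapes has a Table environment in which the probability of even visiting fitness $3/4$ by time $T$, from a uniform start, is at most
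$$(1+mT)\,e^{\beta(M-1)-n/8}.$$
For Parity under the uniform distribution, Parseval's identity replaces $e^{-n/8}$ by $4\cdot2^{-n}$. Both families therefore need exponentially many mutants whenever $\beta M=o(n)$.

Even when abiotic selection is strong, a weak potential game has little effect.

**Proposition 4.** *Fix a representation, an environment, and a nonempty proper set $S$ of genotypes. Let $H_A$ be the expected time to reach $S$ from the worst initial genotype under a potential game $A$. Let $H_0$ be the same quantity when $A$ is replaced by zero. Then $H_A$ and $H_0$ differ by a factor of at most $e^{2\beta bM}(1+m+\beta M)$.*

*Proof.* Both chains are reversible. For either one, the smallest eigenvalue of the negated generator killed on $S$ is
$$\Lambda=\min_{F\neq0,\;F|_S=0}\frac{\sum_x\sum_{y\sim x}\pi(x)\Phi(x,y)(F(x)-F(y))^2}{2\sum_x\pi(x)F(x)^2}.$$
By (1), the rates of the two chains differ by a factor of at most $e^{\beta bM}$. By (2), the ratio of their stationary distributions varies over genotypes by at most the same factor. So their values of $\Lambda$ differ by a factor of at most $e^{2\beta bM}$.

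From the quasi-stationary distribution associated with $\Lambda$, the mean hitting time is $1/\Lambda$. From any $x$, the spectral theorem bounds the probability of avoiding $S$ until time $t$ by $\min\{1,\pi(x)^{-1/2}e^{-\Lambda t}\}$. Since $\pi(x)\ge2^{-m}/C$, integrating gives
$$1/\Lambda\le H\le(1+m+\beta M)/\Lambda$$
for each chain. □

## 4 Representation: flywheel, switches, and registers

Now let $A$ have no potential. Choose three strategies with nonzero curl, and label them by $\mathbb Z_3$ so that $c>0$. No other strategies will be used.

**Size parameter ($N$):** The genome will contain $Q$ sensors, and its length is controlled by an integer $N$. From here on, $O(\cdot)$ hides factors that are polynomial in
$$n,\quad 1/\epsilon,\quad Q,\quad M,\quad\beta,\quad 1/\beta,\quad 1/b,\quad 1/(1-b),\quad 1/c,\quad e^{\beta bM},\tag{4}$$
but independent of $N$, the environment, and the genotype. "For large $N$" means for all $N$ above a suitable polynomial in (4) and $\ln(1/\delta)$. The time horizon is $T=4N^2$.

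**Layout of the genome:** There are three kinds of block.

- The *flywheel* has $N^7$ loci. Let $\theta$ be its fraction of ones.
- The *switch* of sensor $i$ has $N$ loci. Let $u_i\in\{-1,1\}$ be their parity.
- The *register* of sensor $i$ has $N^2$ loci. Let $h_i$ be its number of ones, and call $a_i=2h_i/N^2-1$ its *level*.

The switches and registers together form the *core*, which has $O(N^2)$ loci. The strategy map is
$$\sigma(x)=N^7\theta+\sum_{i=1}^Qu_ih_i\pmod 3.\tag{5}$$

The curl favours mutations that advance $\sigma$, and since $\sigma$ is cyclic this advantage is never used up. So each register is pushed up while its switch is $+1$ and down while it is $-1$. The switch changes much faster than the level, which therefore records the time average of the switch. A slight abiotic preference for one switch position becomes a stable displacement of the level. The flywheel mutates fastest of all and averages away the differences among the three strategies.

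**Sensing conditions:** The phenotypes in Sections 5 and 6 will satisfy the following conditions. Here $j$ and $j'$ are the strategies before and after a mutation, and $u_i$ is the resident's switch position.

- **(S1)** A flywheel mutation fixes with probability $\Phi_{jj'}(0)$.
- **(S2)** A register mutation fixes with probability $\Phi_{jj'}(0)+O(N^{-2})$.
- **(S3)** A mutation in switch $i$ fixes with probability $\Phi_{jj'}(-u_is_i)$. The *signal* $s_i\in[-1/M,1/M]$ depends on the genotype only through the register levels. Any one register mutation changes it by $O(N^{-2})$.

**Averaged rates ($R_\Delta$):** Put $p_j^\pm=\Phi_{j,j\pm1}(0)$. By (2),
$$\prod_j\frac{p_j^+}{p_{j+1}^-}=\lambda^3,\qquad\text{where }\lambda=e^{\beta bMc/6}>1.$$
So there is a probability distribution $\nu$ on $\mathbb Z_3$ with
$$\nu_jp_j^+=\lambda\,\nu_{j+1}p_{j+1}^-\quad\text{for all }j.\tag{6}$$
By (3), $1/\nu_j=O(1)$. For $\Delta\in\mathbb Z_3$, define
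$$R_\Delta(s)=\sum_j\nu_j\Phi_{j,j+\Delta}(s),\qquad R(s)=\frac13\sum_{\Delta}R_\Delta(s),\qquad p_\pm=R_{\pm1}(0).$$
Summing (6) gives $p_+=\lambda p_-$.

**Response curve ($\Psi$):** Define
$$\Psi(s)=\frac{\lambda-1}{\lambda+1}\cdot\frac{R(s)-R(-s)}{R(s)+R(-s)}.\tag{7}$$
The derivative of the second factor is
$$\frac{2\big(R'(s)R(-s)+R(s)R'(-s)\big)}{(R(s)+R(-s))^2}.$$
By (3) and $\lambda-1\ge\beta bMc/6$, the function $\Psi$ is odd and increasing on $[-1/M,1/M]$, with $\Psi'=O(1)$ and $1/\Psi'=O(1)$. This is where nonzero curl is needed. A potential game would give $\lambda=1$ and $\Psi=0$.

## 5 Games without a potential reach all of CSQ

I first show that the flywheel settles, then that each register settles at $\Psi$ of its signal, and finally that the registers can carry out a learning algorithm. The first two steps use the same drift estimate.

**Lemma 5.** *Consider a finite Markov chain with rates $r(x,y)$ and generator $\mathcal L$. Let $Y$ be a function of the state with $|Y|\le3$, and let $0<\eta\le1$ and $0<k_0\le k_1$. Suppose that at every state $x$ in a set $S$:*

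1. *$\mathcal LY(x)\le-k(x)Y(x)+\eta$ for some $k(x)\in[k_0,k_1]$;*
2. *every jump from $x$ changes $Y$ by at most $\eta$, and $\sum_yr(x,y)(Y(y)-Y(x))^2\le\eta$.*

*Let $B=3e^{3/k_0}+k_1$ and $0\le t_0\le T$. From any initial state, the probability that the chain stays in $S$ throughout $[t_0,T]$ and yet has $Y>\eta^{1/4}$ at some time in $[t_0+3\eta^{-1/2},T]$ is at most*
$$(1+B)(1+T)\exp(-\eta^{-1/4}).$$

*Proof.* Put $v=Y/\sqrt\eta$ and $F=e^v$. Jumps from $S$ change $v$ by at most one. Using $e^d\le1+d+d^2$ for $|d|\le1$, we get $\mathcal LF\le(2-kv)F$ on $S$.

The expression $(3-kv)e^v$ is at most $0$ for $v\ge3/k_0$, at most $3e^{3/k_0}$ for $0\le v<3/k_0$, and at most $3+k_1$ for $v<0$. Hence $\mathcal LF\le-F+B$ on $S$.

For $t\ge t_0$, let $W_t=F(X_t)$ if the chain has been in $S$ throughout $[t_0,t]$, and let $W_t=0$ otherwise. Then $\frac{d}{dt}\mathbb EW_t\le-\mathbb EW_t+B$. Since $W_{t_0}\le e^{3/\sqrt\eta}$, we have $\mathbb EW_{t_1}\le1+B$ at $t_1=t_0+3\eta^{-1/2}$.

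On $[t_1,T]$, the process $W_t+B(T-t)$ is a nonnegative supermartingale. By the maximal inequality, it reaches $\exp(\eta^{-1/4})$ with probability at most $(1+B+BT)\exp(-\eta^{-1/4})$. □

**Proposition 6.** *Assume (S1), and let $\theta^*=\lambda/(1+\lambda)$. For large $N$ and any initial genotype, with probability at least $1-e^{-N/2}$ we have $|\theta-\theta^*|\le2/N$ throughout $[3N^2,T]$.*

*Proof.* Put $\ell_j=C_0/(\nu_jp_j^+)$, with $C_0$ chosen so that $\sum_j\ell_j=3$. There is then a function $\chi_0$ on $\mathbb Z_3$ with $\chi_0(0)=0$ and $\chi_0(j+1)-\chi_0(j)=\ell_j-1$. Let
$$Y=\theta-\theta^*+\chi_0(\sigma)/N^7.$$

A flywheel mutation from $0$ to $1$ raises $Y$ by $\ell_\sigma/N^7$. One from $1$ to $0$ lowers it by $\ell_{\sigma-1}/N^7$. By (6), their total contribution to $\mathcal LY$ is
$$(1-\theta)p_\sigma^+\ell_\sigma-\theta p_\sigma^-\ell_{\sigma-1}=\frac{C_0}{\nu_\sigma}\Big(1-\theta-\frac\theta\lambda\Big)=-\frac{C_0}{\nu_\sigma\theta^*}(\theta-\theta^*).$$
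Core mutations have total rate $O(N^2)$ and change $Y$ by $O(N^{-7})$. Therefore $\mathcal LY=-kY+O(N^{-5})$, where $k=C_0/(\nu_\sigma\theta^*)$ and $1/k$ are both $O(1)$.

All jumps of $Y$ are $O(N^{-7})$, and the total rate is $O(N^7)$. Apply Lemma 5 to $Y$ and to $-Y$, with $S$ the whole space, $t_0=0$, and $\eta=N^{-4}$. Since $B=e^{O(1)}$, the claim follows for large $N$. □

**Proposition 7.** *Assume (S1)–(S3). Fix a sensor $i$, a time $t_0\in[3N^2,T]$, and numbers $-1/M\le s^-\le s^+\le1/M$. For large $N$ and any initial genotype, the following implication fails with probability at most $\exp(-N^{1/9})$. If $s_i\in[s^-,s^+]$ throughout $[t_0,T]$, then*
$$\Psi(s^-)-2N^{-1/8}\le a_i\le\Psi(s^+)+2N^{-1/8}\qquad\text{throughout }[t_0+N,T].$$

*Proof.* Drop the index $i$. I will add three small corrections to $a$. They remove the dependence of its drift on the three fast variables $u$, $h\bmod3$, and $\sigma$.

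By (5), each core mutation shifts $\sigma$ by an amount $\Delta$ that depends only on the core. Define an auxiliary generator $\bar{\mathcal L}$ on core states. It gives rate $R_\Delta(0)$ to each register mutation, and rate $R_\Delta(-u_{i'}s_{i'})$ to each mutation in switch $i'$.

**Drift of the register:** Under $\bar{\mathcal L}$, the count $h$ rises at rate $N^2r_\uparrow$ and falls at rate $N^2r_\downarrow$, where
$$r_\uparrow=\tfrac{1-a}2R_u(0),\qquad r_\downarrow=\tfrac{1+a}2R_{-u}(0).$$
Hence
$$\bar{\mathcal L}a=2(r_\uparrow-r_\downarrow)=(p_+-p_-)u-(p_++p_-)a.\tag{8}$$

**Drift of the switch:** A switch mutation shifts $\sigma$ by $-2uh\equiv uh\pmod 3$. So
$$\bar{\mathcal L}(u/N)=-2uR_{uh}(-us)=-2uR(-us)+d(h),$$
where $d(h)=-2u\big(R_{uh}(-us)-R(-us)\big)$ sums to zero over $h\in\mathbb Z_3$.

Treat $u,a,s$ as parameters, and let $\chi(h)=\chi(h;u,a,s)$ be the zero-sum solution on $\mathbb Z_3$ of
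$$r_\uparrow\big(\chi(h+1)-\chi(h)\big)+r_\downarrow\big(\chi(h-1)-\chi(h)\big)=-d(h).$$
The operator on the left is circulant. Its two eigenvalues on zero-sum functions have real part $-\frac32(r_\uparrow+r_\downarrow)\le-\frac32p_-$, so its inverse there has norm $O(1)$. The operator is affine in $a$, and $d$ is $O(1)$-Lipschitz in $s$. Thus $\chi=O(1)$, and $\chi$ is $O(1)$-Lipschitz in $a$ and $s$.

There are three contributions to $\bar{\mathcal L}(\chi/N^2)$:

- Changes in $h\bmod3$ contribute $-d(h)$.
- Changes in $a$ and $s$ occur at total rate $O(N^2)$ and move $\chi/N^2$ by $O(N^{-4})$.
- Changes in $u$ occur at rate at most $N$ and move $\chi/N^2$ by $O(N^{-2})$.

So $U=u/N+\chi/N^2$ satisfies $U=O(1/N)$ and $\bar{\mathcal L}U=-2uR(-us)+O(1/N)$. Checking the two values of $u$, we can rewrite this as
$$\bar{\mathcal L}U=R(s)-R(-s)-u\big(R(s)+R(-s)\big)+O(1/N).\tag{9}$$

**Cancelling the switch:** Define
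$$Y_0=a+\frac{p_+-p_-}{R(s)+R(-s)}\,U.$$
The coefficient of $U$ changes by $O(N^{-2})$ at total rate $O(N^2)$. As $U=O(1/N)$, these changes add only $O(1/N)$ to the drift. The terms proportional to $u$ in (8) and (9) cancel. Using $p_+=\lambda p_-$ and (7), we obtain
$$\bar{\mathcal L}Y_0=-(p_++p_-)\big(a-\Psi(s)\big)+O(1/N).\tag{10}$$

Each of the $N$ mutations in this sensor's switch changes $Y_0$ by $O(1/N)$. Each register mutation, in any sensor, changes it by $O(N^{-2})$. No other mutation changes it. So the absolute changes of $Y_0$, summed over all loci, total $O(1)$.

**Returning to the true rates:** For a given core state and $j\in\mathbb Z_3$, let $J(j)$ be the value of $\bar{\mathcal L}Y_0$ obtained when every $R_\Delta$ in the rates is replaced by $\Phi_{j,j+\Delta}$. By the previous paragraph, (S2), and (S3),
$$J(j)=O(1),\qquad\sum_j\nu_jJ(j)=\bar{\mathcal L}Y_0,\qquad\mathcal LY_0=J(\sigma)+O(N^{-2}).$$

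By (S1), flywheel mutations act on a function $\zeta$ of the strategy as $N^7\mathcal K_\theta$, where
$$\mathcal K_\theta\zeta(j)=(1-\theta)p_j^+\big(\zeta(j+1)-\zeta(j)\big)+\theta p_j^-\big(\zeta(j-1)-\zeta(j)\big).$$
By (6), $\nu$ is stationary for the three-state generator $\mathcal K_{\theta^*}$. All six of its rates are at least $1/O(1)$, so it mixes in time $O(1)$. Since $\bar{\mathcal L}Y_0-J$ has $\nu$-mean zero, for each core state the equation
$$\mathcal K_{\theta^*}\zeta=\bar{\mathcal L}Y_0-J$$
has a solution $\zeta=O(1)$.

Put $Y_1=Y_0+\zeta(\sigma)/N^7$. Flywheel mutations contribute $\bar{\mathcal L}Y_0-J(\sigma)+O(|\theta-\theta^*|)$ to the drift of the new term, and core mutations contribute $O(N^{-5})$. Together with (10), this gives
$$Y_1=a+O(1/N),\qquad\mathcal LY_1=-(p_++p_-)\big(Y_1-\Psi(s)\big)+O\big(1/N+|\theta-\theta^*|\big).$$
The jumps of $Y_1$ are $O(1/N)$, and so is the rate-weighted sum of their squares.

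**Concentration:** Let $S$ be the set of genotypes with $|\theta-\theta^*|\le2/N$ and $s\in[s^-,s^+]$. Since $\Psi$ is increasing, both $Y_1-\Psi(s^+)$ and $\Psi(s^-)-Y_1$ satisfy the hypotheses of Lemma 5 on $S$, with $k=p_++p_-$ and $\eta=N^{-1/2}$. The waiting time in the lemma is $3N^{1/4}\le N$.

Including the exceptional event of Proposition 6, the total failure probability is at most
$$2(1+B)(1+T)e^{-N^{1/8}}+e^{-N/2}.$$
For large $N$, this is at most $\exp(-N^{1/9})$. □

Proposition 7 does not require the other sensors to have settled. So sensors can be chained, with each signal determined by earlier registers.

**Proposition 8.** *If $A$ is not a potential game, then every CSQ-learnable family is adaptable-to under blind mutation-limited dynamics. The genome length and the time are polynomial in $\ln(1/\delta)$ and the quantities in (4) other than $Q$.*

*Proof.* Take a learner that makes $q$ queries of tolerance $\tau\le1$ and has error at most $\epsilon/4$ with probability at least $1-\epsilon/16$. By adding a clock and default outputs, we may assume that it makes exactly $q$ queries and returns a hypothesis on every sequence of answers, valid or not.

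**Making the answers stable:** Let $\xi=\tau/\lceil200q/\epsilon\rceil$. A *copy* of the learner consists of its coins together with offsets $o_1,\dots,o_q$, drawn independently and uniformly from $\xi\mathbb Z\cap[0,\tau)$. In the copy's *ideal run*, the $j$th query is answered by rounding its true value down to the grid $o_j+\tau\mathbb Z$. These answers are valid.

The $j$th true value is independent of $o_j$, so it lies within $4\xi$ of its grid with probability at most $9\xi/\tau$. Also $9q\xi/\tau\le\epsilon/16$. Thus, in any fixed environment, a copy has the following property with probability at least $1-\epsilon/8$:

(∗) Every true value in its ideal run is more than $4\xi$ from its grid, and the output has error at most $\epsilon/4$.

**One set of copies for all environments:** Consider all coins and all answer sequences from $\xi\mathbb Z\cap[-3,3]$. Over these, the learner can query or output at most $2^p$ different functions, for some polynomial $p$. By Hoeffding's inequality, each environment has a labelled sample of size $p'=\lceil8(p+2)/\xi^2\rceil$ that estimates all their correlations to within $\xi/2$.

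Assign such a sample to each environment, and choose one representative environment for each sample that is used. There are at most $2^{(n+1)p'}$ representatives. Every environment agrees with its representative to within $\xi$ on all the correlations.

Draw $K=\lceil32((n+1)p'+2)/\epsilon^2\rceil$ independent copies. For one representative, the probability that more than $\epsilon K/4$ copies violate (∗) is at most $e^{-K\epsilon^2/32}$. So with probability at least $1-e^{-2}>2/3$, this happens for no representative. Fix such a draw and build it into the representation.

If a copy satisfies (∗) for a representative, then by induction on the queries it has the same ideal run in every environment with that representative. So in every environment, at least $(1-\epsilon/4)K$ copies are *good*: their true values are more than $3\xi$ from the grids, and their outputs have error at most $\epsilon/2$.

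**Reading the registers:** Use $Q=Kq$ sensors, one for each pair $i=(k,j)$ of a copy and a query number. Put
$$\alpha=\min\Big\{\frac{\epsilon}{4Q},\frac1{\beta M}\Big\},\qquad s_0=\beta(1-b)\alpha.$$
Choose an efficiently computable, $O(1)$-Lipschitz map $\rho:[-1,1]\to[-1,1]$ such that
$$|\rho(\Psi(s_0v))-v|\le\xi/2\qquad\text{for all }v\in[-1,1].$$
Since $1/(s_0\Psi')=O(1)$, linear interpolation in a polynomial-size table of (7) gives such a map.

A *reading* of register $(k,j)$ is obtained in two steps. First add to $\rho(a_{k,j})$ a uniformly random element of $\{\xi l/N^2:0\le l<N^2\}$. Then round down to the $j$th grid of copy $k$. One register mutation changes the law of this reading by $O(N^{-2})$ in total variation.

**The phenotype:** On meeting a challenge, the organism takes independent readings of all its registers and feeds them to the copies as answers. Let $\varphi_{k,j}$ be the resulting $j$th query of copy $k$, and let $\tilde f_k$ be the resulting output of that copy. Note that $\varphi_{k,j}$ depends only on the readings $(k,1),\dots,(k,j-1)$. The organism responds according to the mixture
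$$g_x=\mathbb E_{\text{readings}}\Big[\frac{1-Q\alpha}{K}\sum_{k=1}^K\tilde f_k+\alpha\sum_{i=1}^Qu_i\varphi_i\Big].\tag{11}$$
This takes polynomial time, because the organism samples the expectation instead of computing it.

Flywheel mutations leave $g_x$ unchanged, which gives (S1). Register mutations change it by $O(N^{-2})$ at every challenge, which gives (S2). A mutation in switch $i$ changes $w_x$ by $-u_i\alpha\,\mathbb E\langle\varphi_i\rangle$. This gives (S3), with
$$s_i=s_0\,\mathbb E_{\text{readings}}\langle\varphi_i\rangle.$$

**Convergence:** Fix an environment, an initial genotype, and a good copy $k$. Let $v_1,\dots,v_q$ be the true values in its ideal run. Apply Proposition 7 to each sensor $(k,j)$, with $t_0=3N^2+(j-1)N$ and $s^-=s^+=s_0v_j$. Suppose that none of these implications fails. I claim that throughout $[3N^2+jN,T]$, every possible reading of register $(k,j)$ equals the ideal answer.

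Assume the claim for all earlier queries. From time $3N^2+(j-1)N$ onward, $\varphi_{k,j}$ is then the ideal query, so $s_{k,j}=s_0v_j$. After a further time $N$, the level stays within $2N^{-1/8}$ of $\Psi(s_0v_j)$. For large $N$, this gives $|\rho(a_{k,j})-v_j|\le\xi$. The number being rounded is thus within $2\xi$ of $v_j$, while $v_j$ is more than $3\xi$ from the grid. This proves the claim by induction.

Take $N\ge q$ large enough that $Q\exp(-N^{1/9})\le\delta$. With probability at least $1-\delta$, every good copy produces its ideal output at time $T$. The error of (11) is then at most
$$Q\alpha+\epsilon/4+\epsilon/2\le\epsilon.$$
The genome has $O(N^7)$ loci, and the expected number of mutants is $O(N^9)$. □

*Proof of Theorem 1(b).* One direction is Proposition 8. For the other, a learner constructs the representation with $\delta=1/100$ and simulates the dynamics from any genotype. It abandons the run if more than $100mT$ mutants arise, which has probability at most $1/100$.

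For each mutant $y$ of a resident $x$, the learner computes the two strategies and queries $\langle g_x\rangle$ and $\langle g_y\rangle$. Since $\Phi_{jj'}$ is $M$-Lipschitz, an inverse-polynomial tolerance determines the fixation probability to within $1/(10^4mT)$. The simulated and true runs can then be coupled to agree except with a further probability of $1/100$.

So the final phenotype has error at most $\epsilon$ with probability above $1/2$, and amplification completes the proof. □

## 6 Informative ecology: Parity with two organisms

The sensors can measure selection from shed challenges in the same way. Let a genotype $x$ shed its marker with probability $1/2$. Otherwise, let it shed a challenge from a distribution $D'_x$ on $\{0,1\}^n$, which the representation samples efficiently. Then
$$P_{xy}=(1-b)w_x+\frac b2A_{\sigma(x)\sigma(y)}+\frac b4\Big(1+\mathbb E_{z\sim D'_y}[f(z)g_x(z)]\Big).\tag{12}$$
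In this section, $\Phi_{jj'}$ and $\Psi$ are defined from the game $A/2$, which also has nonzero curl. Adaptation is still judged by the abiotic fitness $w_x$.

*Proof of Theorem 2.* The learner can sample $D$ itself and label the samples by membership queries. So we may assume that it makes exactly $q$ membership queries and uses no other oracle. As before, make it defined on all answer sequences, with error at most $\epsilon/4$ except with probability $\epsilon/8$.

A copy now consists only of the learner's coins. Ideal functions have descriptions of polynomial length, so we can apply Hoeffding's inequality and a union bound over all of them. For a polynomial number $K$ of copies, with probability at least $2/3$, every ideal function has at least $(1-\epsilon/4)K$ successful copies. Define $Q$ and $\alpha$ as before.

**Representation:** Put $s_*=\beta\alpha b/(2Q)$, and choose a rational $a_*\in[\Psi(s_*)/3,\Psi(s_*)/2]$. A reading of register $i$ is a random sign whose mean is $a_i/a_*$, clipped to $[-1,1]$.

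Let $z_{k,j}$ be the $j$th query point of copy $k$, given its earlier readings. Use the phenotype (11), with $\varphi_i$ the $\{0,1\}$-valued indicator of $z_i$. To sample $D'_x$, take fresh readings and output $z_i$ for a uniformly random sensor $i$.

**Sensing conditions:** Flywheel mutations change neither $g_x$ nor $D'_x$, so (S1) holds. A register mutation changes $g_x$ pointwise, and $D'_x$ in total variation, by $O(N^{-2})$. So the first and last terms of (12) contribute $O(N^{-2})$ to every $\gamma(l)$, and (S2) follows from (1).

A switch mutation leaves $D'_x$ unchanged. Those two terms then contribute an amount to $\gamma(l)$ that does not depend on $l$. This gives (S3), with
$$s_i=\beta\alpha\;\mathbb E_{\text{readings}}\Big[f(z_i)\Big((1-b)D(z_i)+\frac b2D'_x(z_i)\Big)\Big].$$

**Convergence:** Suppose that the earlier readings of a copy are certainly correct throughout $[t_0,T]$. Its next query point $z_i$ is then fixed, and $D'_x(z_i)\ge1/Q$. Hence $f(z_i)s_i\in[s_*,1/M]$ throughout $[t_0,T]$, whatever the other registers do.

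By Proposition 7, except with probability $\exp(-N^{1/9})$, we have
$$f(z_i)a_i\ge\Psi(s_*)-2N^{-1/8}\ge a_*\qquad\text{throughout }[t_0+N,T].$$
So the reading of register $i$ is certainly $f(z_i)$ on that interval. The induction, union bound, and error estimate are now the same as in Proposition 8. □

Theorem 2 covers Parity and polynomial-size DNF formulas under the uniform distribution [20]. It also covers polynomial-size decision trees under any fixed samplable distribution [21]. For fixed $M$ and $\beta$, Section 3 shows that no game landscapes with a potential can do this even for Parity, however informative their shed challenges are.

## 7 Discussion

For blind mutation-limited dynamics with an uninformative ecology, these results give an exact answer to Kaznatcheev's question. A weak game can be ignored for every representation, up to polynomial factors in adaptation time, precisely when it has a potential. Every other game turns exponential time into polynomial time for some representation of the Table family.

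**Nearly neutral mutations can sustain adaptation:** By (1), every fixation probability is within a factor $e^{\beta(M-1)}$ of the neutral value $1/M$. Proposition 8 allows this factor to approach one at any inverse-polynomial rate. The population still reaches fitness $1-\epsilon$. It also recovers in polynomial time if the environment is replaced by another from the family, because convergence holds from every genotype. So the near-neutrality of each mutation does not by itself limit long-term adaptation. The limit in Proposition 3 also needs reversibility.

**The criterion can be measured:** Since $\gamma$ is affine, its value at equal frequencies is the average of $\gamma(1),\dots,\gamma(M-1)$. By (2), the equal-frequency advantages around a triangle of types add up to $bMc/(2(M-1))$. So a game has a potential exactly when selection coefficients from one-to-one competition assays are additive. Cyclic dominance, as seen among *E. coli* strains [22], is an extreme violation of additivity. Theorem 1(b) applies to any violation.

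**Limits of the construction:** Mutation is not designed here and the game is arbitrary, but development is engineered. The strategy map (5) is highly epistatic, the phenotype (11) runs a learning algorithm, and the polynomials are large. Theorem 1(b) therefore shows that no general drift barrier holds for games without a potential. It does not show that natural genomes make use of this. I leave open whether simpler or random strategy maps give a similar gain, and whether the dichotomy persists when many mutants compete at once.

## References

1. Ohta, T. The nearly neutral theory of molecular evolution. Annual Review of Ecology and Systematics 1992;23:263–286.
2. Kimura, M. Limitations of Darwinian selection in a finite population. PNAS 1995;92:2343–2344.
3. Sung, W, Ackerman, MS, Miller, SF, Doak, TG, and Lynch, M. Drift-barrier hypothesis and mutation-rate evolution. PNAS 2012;109:18488–18492.
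4. Valiant, LG. Evolvability. Journal of the ACM 2009;56:3.
5. Feldman, V. Evolvability from learning algorithms. In: *Proceedings of STOC*. 2008:619–628.
6. Kaznatcheev, A. Evolution is exponentially more powerful with frequency-dependent selection. bioRxiv, doi:10.1101/2020.05.03.075069.
7. Monderer, D and Shapley, LS. Potential games. Games and Economic Behavior 1996;14:124–143.
8. Iwasa, Y. Free fitness that always increases in evolution. Journal of Theoretical Biology 1988;135:265–281.
9. Sella, G and Hirsh, AE. The application of statistical physics to evolutionary biology. PNAS 2005;102:9541–9546.
10. Blume, LE. The statistical mechanics of strategic interaction. Games and Economic Behavior 1993;5:387–424.
11. Hledík, M, Barton, N, and Tkačik, G. Accumulation and maintenance of information in evolution. PNAS 2022;119:e2123152119.
12. Charlesworth, B. Why we are not dead one hundred times over. Evolution 2013;67:3354–3361.
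13. Feldman, V. Robustness of evolvability. In: *Proceedings of COLT*. 2009.
14. Hopfield, JJ. Kinetic proofreading: a new mechanism for reducing errors in biosynthetic processes requiring high specificity. PNAS 1974;71:4135–4139.
15. Mehta, P and Schwab, DJ. Energetic costs of cellular computation. PNAS 2012;109:17978–17982.
16. Kushner, HJ. Approximation and Weak Convergence Methods for Random Processes. MIT Press, 1984.
17. Impagliazzo, R, Lei, R, Pitassi, T, and Sorrell, J. Reproducibility in learning. In: *Proceedings of STOC*. 2022.
18. Feldman, V. Distribution-independent evolvability of linear threshold functions. In: *Proceedings of COLT*. 2011. arXiv:1103.4904.
19. Traulsen, A, Shoresh, N, and Nowak, MA. Analytical results for individual and group selection of any intensity. Bulletin of Mathematical Biology 2008;70:1410–1424.
20. Jackson, JC. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. Journal of Computer and System Sciences 1997;55:414–440.
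21. Bshouty, NH. Exact learning Boolean functions via the monotone theory. Information and Computation 1995;123:146–153.
22. Kerr, B, Riley, MA, Feldman, MW, and Bohannan, BJM. Local dispersal promotes biodiversity in a real-life game of rock–paper–scissors. Nature 2002;418:171–174.
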